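\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,graphicx}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bZ}{\underline{\mathbf{Z}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mom}[2]{|\!|\!| #1|\!|\!|_{#2}}
\newcommand{\Fr}{{\rm F}}
\DeclareMathOperator{\Off}{Off}
\DeclareMathOperator{\tr}{tr}
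\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\polylog}{polylog}

\title{\bf Exact CP/PARAFAC Decomposition of a Structured Tensor\\ at Nearly Quadratic Rank, without Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Canonical Polyadic (CP) decomposition of an $n\times J\times K$ tensor with one deterministic incoherent factor and two sparse random factors. Rambhatla, Li and Haupt recovered such factors at rank $m=O(n)$, given a warm start and a stream of tensors with $\min(J,K)=\Omega(ms^2)$, where $s\lesssim\sqrt n$ is the number of components in a fiber. We give a polynomial-time algorithm that needs one tensor and no initialization, converges linearly to the true factors, and allows the rank to exceed every dimension. If $n=J=K$ and the sparse columns have about $d\gtrsim\log^3n$ non-zeros, it reaches rank $\min\{n^2,\max(n^{5/2}/d^2,n^{3/2})\}$ up to logarithmic factors. This passes the $n^{3/2}$ threshold of dense random tensors whenever $d$ is polynomially smaller than $\sqrt n$. For $d\le n^{1/4}$ it is within logarithmic factors of the largest rank of any tensor of this size.
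\end{abstract}

\section{Introduction}
A CP/PARAFAC decomposition with $m$ components writes $\bZ\in\R^{n\times J\times K}$ in terms of outer products of the columns of three factor matrices,
\begin{equation}\label{eq:cp}
\bZ=\textstyle\sum_{i=1}^m \bA^*_i\circ\bB^*_i\circ\bC^*_i .
\end{equation}
An $n\times n\times n$ tensor can have rank of order $n^2$, but efficient algorithms for finding the factors stop far earlier. They reach about $2n$ for generic factors \cite{KMW} and about $n^{3/2}$ for dense random factors \cite{MSS}. Low-degree lower bounds suggest that the second limit is inherent \cite{Wein}.

Rambhatla, Li and Haupt \cite{RLH} considered a structured case of \eqref{eq:cp}. The factor $\bA^*$ is fixed and $\mu$-incoherent, and the entries of $\bB^*$ and $\bC^*$ are independently non-zero with probabilities $\alpha$ and $\beta$. A mode-1 fiber then mixes about $s=\alpha\beta m$ columns of $\bA^*$. Their algorithm \texttt{TensorNOODL} converges linearly to the true factors provided that a) $\bA^*$ is known in advance to column-wise accuracy $O(1/\log n)$, b) $m=O(n)$ and $s=O(\sqrt n/(\mu\log n))$, and c) every iteration receives a new tensor with $\min(J,K)=\Omega(ms^2)$. By c), the sparse factors must be much taller than they are wide. We show that none of these restrictions is needed, and that sparsity makes much higher ranks tractable.

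\paragraph{Model Justification.} In the applications of \cite{RLH}, a component is a small group of users that interacts with a small group of items according to a common pattern. When groups overlap, there can be many more groups than users or items. This is the regime $m\gg J,K$ covered here.

\subsection{Overview of the results}
The analysis in \cite{RLH} keeps $\min(J,K)$ independent fibers and treats them as samples for dictionary learning. We instead use the dependence among the fibers. Their Gram matrix is an order-4 tensor whose main part has components $\bB^*_i\circ\bC^*_i\circ\bB^*_i\circ\bC^*_i$, and at order 4 there is room for nearly $JK$ components. The obstacle is the interference caused by the correlations between columns of $\bA^*$.

We bound this interference inside a sum-of-squares relaxation. Each sparse mode can be handled either by a spectral bound or by an entry-wise bound that uses sparsity. The four combinations give the four terms of
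\begin{equation}\label{eq:mstar}
m_\star=\max\Big\{\sqrt{nJK},\ \ \frac{\sqrt{n\min(n,K)}}{\alpha},\ \ \frac{\sqrt{n\min(n,J)}}{\beta},\ \ \frac{\sqrt n}{\alpha\beta}\Big\}.
\end{equation}
For polylogarithmic $\mu$, our algorithm succeeds up to rank $\min\{JK,nJ,nK,m_\star\}$, apart from logarithmic factors.

\subsection{Contributions}
\begin{itemize}[leftmargin=*]
\item \textbf{Nearly quadratic rank.} For cubic tensors with sufficiently sparse factors, the admissible rank grows from $O(n)$ to $n^2/\polylog n$. To our knowledge, no earlier polynomial-time guarantee for sparse random factors goes beyond $n^{3/2}$; see Table~\ref{tab:compare}.
\item \textbf{Exact recovery from one tensor.} The algorithm is given neither an initial dictionary nor the number $m$. It finds $\bC^*$ and the signed support of $\bB^*$ exactly, and converges linearly to $\bA^*$ and $\bB^*$.
\item \textbf{Fewer fibers and denser factors.} For $m\asymp n$, $\alpha=\beta$ and $\log n\le s\le\sqrt n/\polylog n$, a total of $m\polylog n$ fibers is enough, compared with $\Omega(m^2s^4)$ per iteration in \cite{RLH}. With more fibers, $s$ may exceed $\sqrt n$ and even $n$.
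\end{itemize}

\begin{table}[t]
\centering
\caption{Provable decomposition of 3-way tensors. Logarithmic factors in the rank are omitted. All rows except the second are for $n=J=K$.}\label{tab:compare}
\resizebox{\textwidth}{!}{
\begin{tabular}{l|l|l|l|l}
\textbf{Method}&\textbf{Model}&\textbf{Rank}&\textbf{Warm start}&\textbf{Time}\\\hline
This work&$\bA$ incoherent; $\bB,\bC$ random, $d$-sparse&$\min\{n^2,\max(n^{5/2}/d^2,n^{3/2})\}$&no&polynomial\\
Rambhatla et al.\ \cite{RLH}&$\bA$ incoherent; $\bB,\bC$ random, sparse&$\min\{n,J/s^2,K/s^2\}$&yes&polynomial\\
Sun et al.\ \cite{Sun}&all incoherent and sparse&$o(n^{3/2})$&yes&polynomial\\
Ma et al.\ \cite{MSS}, Ding et al.\ \cite{Ding}&symmetric, dense random&$n^{3/2}$&no&polynomial\\
Jha et al.\ \cite{JMX}&symmetric, dense random&$n^{3/2}\sqrt\ell$&no&$n^{\widetilde O(\ell)}$\\
Kothari et al.\ \cite{KMW}&generic&$(2-\epsilon)n$&no&polynomial
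\end{tabular}}
\end{table}

\subsection{Related works}
\paragraph{Tensor Factorization.} For cubic tensors, algebraic methods reach ranks linear in $n$, either for generic factors \cite{KMW} or under Kruskal's condition \cite{Sivan}. For dense random factors, Ge and Ma \cite{GM} reached $n^{3/2}/\polylog n$ in quasi-polynomial time. Ma, Shi and Steurer \cite{MSS} did so in polynomial time, and a faster algorithm followed \cite{Ding}. Jha, Mazzali and Xu \cite{JMX} recently went beyond $n^{3/2}$ using subexponential time. Work on sparse components includes the truncated power method \cite{Sun}, which stays below $n^{3/2}$, and sparse tensor PCA with disjointly supported spikes \cite{CdO}.

Our proof uses several known ideas. Contracting a tensor with itself and rearranging the cross terms comes from \cite{GM}. The rounding scheme, with spectral constraints, a Gaussian contraction and a second program that improves accuracy, is that of \cite{MSS}; we prove the version we need. The symmetry argument in Lemma~\ref{lem:conc} is related to FOOBI \cite{FOOBI} and to the lifting of Hopkins, Schramm and Shi \cite{HSS}. Entry-wise control of a quadratic form on sparse vectors is familiar from relaxations of sparse PCA \cite{dAsp}. The main new ingredients are the interference bound that combines the entry-wise and spectral approaches mode by mode (Lemma~\ref{lem:noise}), and a refinement that converges throughout the resulting range of ranks (Lemmas~\ref{lem:second} and~\ref{lem:descent}).

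\paragraph{Dictionary Learning.} Overcomplete dictionaries can be learned at sparsity near $\sqrt n$ by clustering inner products of samples \cite{AGM} or by alternating minimization \cite{AGMM}, and at nearly linear sparsity by spectral methods \cite{NW}. These guarantees concern independent samples. One tensor contains at most $\min(J,K)$ independent fibers, so they do not cover our regime.

\paragraph{Notation.} $\mathbf M_i$ is the $i$-th column of $\mathbf M$, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\otimes$ for the Kronecker product and $\odot$ for its column-wise (Khatri--Rao) version. Throughout, $N=nJK$ and $L=\log N$. Further conventions are in Appendix~\ref{app:notation}.

\section{Problem Formulation}\label{sec:form}
Split the $K$ frontal slices $\mathbf Z_k\in\R^{n\times J}$ into the first $K_1=\lfloor K/2\rfloor$ and the last $K_2=K-K_1$. Let $\bC^{[1]}$ and $\bC^{[2]}$ be the corresponding row blocks of $\bC^*$. Write $a_i=\bA^*_i$, and let $b_i,c_i,\tilde c_i$ be the unit vectors along $\bB^*_i,\bC^{[1]}_i,\bC^{[2]}_i$. Put
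\[
w_i=b_i\otimes c_i,\qquad E_{il}=\ip{a_i}{a_l},\qquad
\lambda_i=\frac{\|\bB_i^*\|\,\|\bC^{[1]}_i\|}{\sqrt{\alpha\beta JK_1}},\qquad
\tilde\lambda_i=\frac{\|\bB_i^*\|\,\|\bC^{[2]}_i\|}{\sqrt{\alpha\beta JK_2}} .
\]
After division by these two known denominators, the mode-1 unfolding of the first half is $\bT=\sum_i\lambda_ia_iw_i^\top$, and the second half is $\widetilde\bT=\sum_i\tilde\lambda_i\,a_i\circ b_i\circ\tilde c_i$.

For variables $u\in\R^J$ and $v\in\R^{K_1}$, set $w=u\otimes v$ and $z_i=\ip{w_i}{w}$. Then
\begin{equation}\label{eq:split}
\|\bT w\|^2=\sum_i\lambda_i^2z_i^2+\mathcal I(u,v),\qquad
\mathcal I(u,v)=\sum_{i\ne l}E_{il}\lambda_i\lambda_l\,z_iz_l .
\end{equation}
We call $\mathcal I$ the \emph{interference}. We look for the pairs $(b_i,c_i)$ among the sparse unit vectors at which \eqref{eq:split} is close to $1$.

\section{Algorithm}\label{sec:alg}
Choose a largest term in \eqref{eq:mstar}. If it contains $\alpha$, let $\cP$ be the partition of $[J]$ into singletons and set $k_B=2\alpha J$. Otherwise let $\cP=\{[J]\}$ and $k_B=1$. In the same way, if it contains $\beta$, let $\cQ$ partition $[K_1]$ into singletons and set $k_C=2\beta K_1$, and otherwise let $\cQ=\{[K_1]\}$ and $k_C=1$. Write $u_P$ for the restriction of $u$ to $P$. With scalar variables $x_0,x_P,y_0,y_Q$ for $P\in\cP$ and $Q\in\cQ$, consider the equations
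\begin{equation}\label{eq:sys}
\begin{gathered}
\|u\|^2=\|v\|^2=1,\qquad x_Pu_P=u_P,\qquad y_Qv_Q=v_Q,\\
\textstyle x_0^2+\sum_Px_P^2=k_B,\qquad y_0^2+\sum_Qy_Q^2=k_C .
\end{gathered}
\end{equation}
For a partition into singletons they encode sparsity. For a partition with one block they only require unit length.

\begin{definition}\label{def:pe}
A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials of degree at most $12$ in $(u,v,x,y)$ such that $\pE1=1$, $\pE p^2\ge0$ whenever $\deg p\le6$, and $\pE[pg]=0$ whenever $g=0$ is an equation of \eqref{eq:sys} and $\deg(pg)\le12$.
\end{definition}

The parameters are $\eps=\eps_0/L$ and $\eta=C_1\sqrt\eps$, with constants $\eps_0,C_1,C_2$ fixed in the analysis. Let $\cF$ be the set of pseudo-expectations with $\pE\|\bT w\|^2\ge1-4\eps$. This set is described by a semidefinite program (SDP) of polynomial size. The algorithm has three stages.

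\paragraph{I. Locate the components.} To \emph{test} a unit vector $h\in\R^{JK_1}$, search for $\pE\in\cF$ with
\begin{equation}\label{eq:test}
\pE\big[(\ip hw^2-0.99)\,ww^\top\big]\succeq0 .
\end{equation}
If one exists, the test returns unit top eigenvectors $\hat w,\hat a,\hat b$ of $\pE ww^\top$, $\pE(\bT w)(\bT w)^\top$ and $\pE uu^\top$.

Start with an empty list of triples $(\hat w_j,\hat a_j,\hat b_j)$. In one \emph{round}, do the following for each $r\in[JK]$.
\begin{enumerate}[itemsep=0pt]
\item Search for $\pE\in\cF$ such that, for all $j$ in the list,
\begin{equation}\label{eq:entropy}
\pE ww^\top\preceq\tfrac{1+\eps}{r}I,\qquad
\pE w^{\otimes3}(w^{\otimes3})^\top\preceq\tfrac{1+\eps}{r}I,\qquad
\pE\big[(\eta-\ip{\hat w_j}{w}^2)ww^\top\big]\succeq0 .
\end{equation}
\item If one exists, draw $N^{C_2}$ independent standard Gaussian matrices $G$. For each of them, test a top eigenvector of $M(G)=\pE[(w^\top Gw)\,ww^\top]$.
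\end{enumerate}
The first returned triple with $|\ip{\hat w}{\hat w_j}|\le1/2$ for all listed $j$ is appended, and this ends the round. Stop when a round appends nothing, or after $JK$ rounds.

\paragraph{II. Recover $\bC^{[2]}$.} For each slice $k$ in the second half, estimate $\bC^*_{ki}$ by the integer nearest to $\hat a_i^\top\mathbf Z_k\hat b_i/\sqrt{\alpha J}$. Normalizing the columns gives $\widetilde\bC=[\tilde c_i]$. Let $\bA^0$ have the least spectral norm among matrices with $\|\bA^0_i-\hat a_i\|\le\eta$ for all $i$, and define $\bB^0$ from the $\hat b_i$ in the same way.

\paragraph{III. Refine $\bA$ and $\bB$.} For $\theta=(\bA,\bB)$ let $\Phi(\theta)=\sum_i\bA_i\circ\bB_i\circ\tilde c_i$ and $\mathcal L(\theta)=\frac12\|\Phi(\theta)-\widetilde\bT\|_\Fr^2$. Define the convex set
\[
\Omega=\Big\{(\bA,\bB):\ \ip{\bA^0_i}{\bA_i}=1\ \ \forall i,\quad
\|(\bA-\bA^0)\odot\widetilde\bC\|\le\tfrac1{100},\quad
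\|(\bB-\bB^0)\odot\widetilde\bC\|\le\tfrac1{100}\Big\}.
\]
Using the Euclidean projection onto $\Omega$, compute
\begin{equation}\label{eq:pgd}
\theta^{(0)}=\Proj_\Omega(\bA^0,\bB^0),\qquad
\theta^{(t+1)}=\Proj_\Omega\big(\theta^{(t)}-\nabla\mathcal L(\theta^{(t)})\big).
\end{equation}
If $\theta^{(t)}=(\bA,\bB)$, the output at iteration $t$ is
\begin{equation}\label{eq:out}
\hat\bA^{(t)}_i=\frac{\bA_i}{\|\bA_i\|},\qquad
\hat\bB^{(t)}_i=\frac{\sqrt{\alpha\beta JK_2}}{\|\bC^{[2]}_i\|}\,\|\bA_i\|\,\bB_i .
\end{equation}
Row $k$ of $\hat\bC^{(t)}$ is obtained by rounding to integers the least-squares coefficients of $\mathbf Z_k$ on the matrices $\hat\bA^{(t)}_i\hat\bB_i^{(t)\top}$.

\paragraph{Runtime.} Up to iteration $t$, the algorithm performs $N^{O(1)}+O(t)$ SDP solves and standard linear algebra operations, each of size $N^{O(1)}$. As is customary for such algorithms, we treat these as exact polynomial-time primitives over the reals.

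\section{Main Result}
\textbf{Model Assumptions.} Let $\mu\ge1$, let $\Lambda$ be a large constant, and put $\Delta=\Lambda\mu^2L^6$.
\begin{enumerate}[label=\textbf{A.\arabic*},leftmargin=*]
\item\label{A1} $\bA^*$ has unit columns, $|\ip{a_i}{a_l}|\le\mu/\sqrt n$ for $i\neq l$, and $\|\bA^*\|^2\le\mu^2(1+m/n)$.
\item\label{A2} All entries of $\bB^*$ and $\bC^*$ are independent. An entry of $\bB^*$ is non-zero with probability $\alpha$. Given this, it has mean zero, variance one, sub-Gaussian norm at most $\psi$, and magnitude at least $b_{\min}>0$. An entry of $\bC^*$ is non-zero with probability $\beta$, and is then a uniform sign.
\item\label{A3} $\min(\alpha J,\beta K)\ge\Lambda L^3$ and $\min(n,J,K)\ge\Delta^2$.
\item\label{A4} $m\le\min\{JK,\,nJ,\,nK,\,m_\star\}/\Delta$.
\end{enumerate}

\begin{theorem}[Main Result]\label{thm:main}
For every $D\ge1$ and $\psi$ there is a constant $\Lambda$ for which the following holds under \ref{A1}--\ref{A4}. Given one tensor \eqref{eq:cp} and the values $\alpha,\beta$, the algorithm of Section~\ref{sec:alg} runs in polynomial time and, with probability at least $1-N^{-D}$, has these properties. It finds exactly $m$ components. After reordering them, there are diagonal sign matrices $\Sigma,\Sigma'$ such that
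\[
\|\hat\bA^{(t)}-\bA^*\Sigma\|_\Fr+\frac{\|\hat\bB^{(t)}-\bB^*\Sigma'\|_\Fr}{\sqrt{\alpha J}}\le2^{-t}\sqrt m\qquad\text{for all }t\ge0 .
\]
For all $t\ge t_0=O(\log(N/b_{\min}))$, we have $\hat\bC^{(t)}=\bC^*\Sigma\Sigma'$, and hard thresholding $\hat\bB^{(t)}$ at $b_{\min}/2$ gives the signed support of $\bB^*\Sigma'$.
\end{theorem}

\begin{corollary}[Cubic tensors]\label{cor:cubic}
Let $n=J=K$ be large, let $\alpha=\beta=d/n$ with $d\ge\Lambda L^3$, and assume \ref{A1} and \ref{A2} with $\mu\le\polylog n$. Then the conclusions of Theorem~\ref{thm:main} hold for
\[
m\le\Delta^{-1}\cdot\begin{cases}
n^2,& d\le n^{1/4},\\
n^{5/2}/d^2,& n^{1/4}\le d\le n^{1/2},\\
n^{3/2},& n^{1/2}\le d\le n .
\end{cases}
\]
\end{corollary}

\begin{corollary}[Online setting]\label{cor:online}
Suppose that further independent tensors arrive with the same $\bA^*$ and the same parameters. Once the first tensor has been decomposed, Stage I can be replaced by $m$ singular value decompositions. The conclusions of Theorem~\ref{thm:main} then hold for each later tensor with probability at least $1-N^{-D}$.
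\end{corollary}

\noindent\textbf{Discussion.} Assumption \ref{A2} is the distributional model of \cite{RLH}. Their remaining hypotheses imply ours when $J,K\le n^{O(1)}$ and both $n$ and the constants in their lower bounds are large. Indeed, they assume $\mu=O(\log n)$, $m=O(n)$ and $\|\bA^*\|=O(\sqrt{m/n})$, which give \ref{A1} and $m\asymp n$. They also assume $s\gtrsim\log\min(J,K)$ and $\min(J,K)\gtrsim ms^2$. Hence $\alpha J,\beta K\gtrsim s^3\gtrsim L^3$, and the minimum in \ref{A4} is at least of order $n^{3/2}$.

Several of our conditions are tight up to logarithms when $\mu$ is polylogarithmic. Expanding in fibers shows that no $n\times J\times K$ tensor has rank above $\min\{JK,nJ,nK\}$, and \ref{A4} is within a factor $\Delta$ of this ceiling whenever $m_\star$ exceeds it. Also, if $\alpha\le1/2$ and $\alpha J\le\frac14\log m$, then each column of $\bB^*$ vanishes with probability at least $m^{-1/2}$. Some component is then absent from $\bZ$ with probability at least $1-e^{-\sqrt m}$. The same applies to $\beta K$.

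\section{Discussion}
\textbf{Summary.} One tensor with an incoherent factor and two sparse random factors can be decomposed exactly without a warm start. The admissible rank rises from the dense threshold to nearly the maximal rank as the factors become sparser.

\smallskip\noindent\textbf{Limitations and Future Work.} The SDPs make the algorithm far slower than \texttt{TensorNOODL}. We report no experiments, and we analyze neither noise nor finite precision. Stage II uses the fact that the non-zero entries of $\bC^*$ are signs. For dense cubic tensors, $m_\star$ agrees with the low-degree threshold of the symmetric model \cite{Wein}, but we prove no hardness result above $m_\star$. Whether $n^{5/2}/d^2$ is the computational limit for $n^{1/4}<d<n^{1/2}$ remains open.

\appendix
\section*{Navigating Supplementary Material}
Appendix~\ref{app:notation} fixes conventions. Appendix~\ref{app:main} derives the main result from a sequence of lemmas, which are proved in Appendix~\ref{app:lemmas}. Appendix~\ref{app:tools} states the standard inequalities we use.

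\section{Summary of Notation}\label{app:notation}
\paragraph{Constants.} The constants $C_1,C_2,C_3$ and those hidden in $\lesssim$ and $O(\cdot)$ depend only on $D$ and $\psi$. We choose $\eps_0$ small in terms of these, and then $\Lambda$ large in terms of $\eps_0$. Put
\[
\nu=\mu/\sqrt n,\qquad \delta_0=\mu^2/\Delta=1/(\Lambda L^6),\qquad \eps'=L^2\sqrt{\delta_0}=1/(\sqrt\Lambda L).
\]
Thus any quantity shown to be $\lesssim\eps'$ is at most $\eps/3$. By \ref{A1}, \ref{A3} and \ref{A4},
\begin{equation}\label{eq:small}
\nu,\quad\frac1{\min(J,K)},\quad\frac m{JK},\quad\frac{\nu^2m}{\min(J,K)},\quad\frac{\|\bA^*\|^2}{\min(J,K)}\quad\text{are all at most }2\delta_0 .
\end{equation}

\paragraph{Probabilities.} Let $\mom Xp=(\E\|X\|^p)^{1/p}$ and $q=\lceil(D+5)L\rceil$. By Markov's inequality, $\|X\|\le e\mom Xq$ except with probability $N^{-D-5}$. The proof uses $O(N^2)$ events that each fail with probability $O(N^{-D-5})$, and ``whp'' refers to these. They all hold with probability at least $1-N^{-D}$. A maximum over at most $N^2$ random variables costs at most a factor $e$ in $\mom\cdot q$ or $\mom\cdot{2q}$.

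\paragraph{Regular columns.} Call $\bB^*_i$ \emph{regular} if
\[
\big|\|\bB_i^*\|/\sqrt{\alpha J}-1\big|\le\eps/3,\qquad\|\bB^*_i\|_0\le2\alpha J,\qquad\|\bB_i^*\|_\infty\le C_3\sqrt L .
\]
Define regularity of $\bC_i^{[1]}$ and $\bC_i^{[2]}$ in the same way, with $\beta K_1$ and $\beta K_2$ in place of $\alpha J$. Fact~\ref{f:bern}, applied to the squared entries and to the indicators of the support, gives relative deviations $\lesssim\sqrt{L/\min(\alpha J,\beta K)}\le\eps'$. Together with the sub-Gaussian tail bound, this shows that all columns are regular whp.

In the analysis, we redefine $b_i$, $c_i$ or $\tilde c_i$ to be $0$ if its column is not regular, and set the affected weights $\lambda_i,\tilde\lambda_i$ to $1$. This changes nothing whp. The $3m$ vectors remain independent, $c_i$ and $\tilde c_i$ remain symmetric, and
\begin{equation}\label{eq:cov}
\E b_ib_i^\top\preceq\tfrac2JI,\quad\E c_ic_i^\top\preceq\tfrac2{K_1}I,\quad\E\tilde c_i\tilde c_i^\top\preceq\tfrac2{K_2}I,\quad|\lambda_i-1|\le\eps,\quad|\tilde\lambda_i-1|\le\eps .
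\end{equation}

\paragraph{Block matrices.} For matrices $U_1,\dots,U_m$ of equal shape, $\Off(U)$ is the block matrix with $(i,l)$ block $U_i^\top U_l$ for $i\ne l$ and zero diagonal blocks.

\paragraph{Pseudo-expectations.} We use \eqref{eq:sys} freely under $\pE$. If $p,p'$ are vectors of polynomials of degree at most $6$, then $\pE\ip p{p'}$ is a positive semidefinite bilinear form, so the Cauchy--Schwarz and triangle inequalities hold. Moreover $\pE p^\top Mp\ge0$ for $M\succeq0$, and for any matrix $M$,
\begin{equation}\label{eq:cs}
|\pE\,p^\top Mp'|\le\tfrac12\|M\|\,\big(\pE\|p\|^2+\pE\|p'\|^2\big).
\end{equation}

\section{Proof of Theorem 1}\label{app:main}
We first establish two properties of the random factors, and then follow the three stages.

\paragraph{Properties of the factors.} The first lemma says that several subspaces attached to different components are jointly almost orthogonal.

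\begin{lemma}\label{lem:good}
The following hold whp.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\|\Off(U)\|\le\eps$ for each of the families
\begin{gather*}
\text{(i) }U_i=b_i\otimes c_i,\qquad\text{(ii) }U_i=a_i\otimes b_i,\qquad
\text{(iii) }U_i=[\,b_i\otimes c_i\otimes I_{K_1},\ b_i\otimes I_{K_1}\otimes c_i\,],\\
\text{(iv) }U_i=[\,c_i\otimes b_i\otimes I_J,\ c_i\otimes I_J\otimes b_i\,],\qquad
\text{(v) }U_i=[\,I_n\otimes b_i\otimes\tilde c_i,\ a_i\otimes I_J\otimes\tilde c_i\,].
\end{gather*}
\item $\|\sum_ib_ib_i^\top\|\lesssim m/J+L$ and $\|\sum_ic_ic_i^\top\|\lesssim m/K+L$.
\item For every $i$, the matrix $R_i=\sum_{l\ne i}E_{il}\lambda_lb_lc_l^\top$ has norm at most $\eps$.
\end{enumerate}
\end{lemma}

The second lemma is the only place where the bound $m\le m_\star/\Delta$ is used.

\begin{lemma}[Interference]\label{lem:noise}
Whp, every pseudo-expectation satisfies $|\pE\,\mathcal I(u,v)|\le\eps$.
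\end{lemma}

\paragraph{Locating the components.} In the next three lemmas, $\bB^*$ and $\bC^{[1]}$ are fixed. We assume that their columns are regular and that the parts of Lemmas~\ref{lem:good} and~\ref{lem:noise} not involving $\tilde c_i$ hold. Each pair $(b_i,c_i)$ then extends to a solution of \eqref{eq:sys}: let $x_P,y_Q$ be the indicators of the blocks meeting the supports, and let $x_0,y_0$ take up the slack. Evaluation at this solution is a pseudo-expectation. It belongs to $\cF$, since \eqref{eq:split} and Lemma~\ref{lem:noise} give $\|\bT w_i\|^2\ge\lambda_i^2-\eps\ge1-3\eps$. Conversely, every member of $\cF$ behaves like a mixture of these evaluations.

\begin{lemma}\label{lem:conc}
Every $\pE\in\cF$ satisfies
\[
\pE\|\bT w\|^2\le1+O(\eps),\qquad\Big|\sum_i\pE z_i^2-1\Big|\lesssim\eps,\qquad\sum_i\pE\,z_i^2(1-z_i^2)\lesssim\eps .
\]
\end{lemma}

It follows that the test never returns a spurious triple, and that the rounds find every component.

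\begin{lemma}[Soundness]\label{lem:test}
If $\pE\in\cF$ satisfies \eqref{eq:test}, then there is an index $i$ such that $\ip h{w_i}^2\ge0.98$ and $\hat w,\hat a,\hat b$ lie within $\eta$ of $\pm w_i,\pm a_i,\pm b_i$, respectively.
\end{lemma}

\begin{lemma}[Completeness]\label{lem:round}
Whp over the Gaussian matrices, Stage I lists exactly one such triple for each $i\in[m]$, and nothing else.
\end{lemma}

\paragraph{Recovering $\bC^{[2]}$.} Reorder the true components and replace $(\bA^*,\bB^*,\bC^*)$ by $(\bA^*\Sigma,\bB^*\Sigma',\bC^*\Sigma\Sigma')$, so that $\|\hat a_i-a_i\|\le\eta$ and $\|\hat b_i-b_i\|\le\eta$. This leaves $\bZ$ and the bounds of Lemma~\ref{lem:good} unchanged. The order and signs do not depend on $\bC^{[2]}$. Therefore, conditionally on $\bB^*$, $\bC^{[1]}$ and Stage I, the block $\bC^{[2]}$ still has the law in \ref{A2}.

Let $\pi_i=\ip{\bA^0_i}{a_i}=1+O(\eta)$, and define $\bar\theta=(\bar\bA,\bar\bB)$ by $\bar\bA_i=a_i/\pi_i$ and $\bar\bB_i=\tilde\lambda_i\pi_ib_i$. Then $\Phi(\bar\theta)=\widetilde\bT$.

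\begin{lemma}\label{lem:second}
Whp, Stage II recovers $\bC^{[2]}$ exactly and $\bar\theta\in\Omega$.
\end{lemma}

\paragraph{Refining $\bA$ and $\bB$.} The spectral constraints in $\Omega$ keep the Jacobian of $\Phi$ close to an isometry, which gives a contraction.

\begin{lemma}\label{lem:descent}
On the preceding events, $\|\theta^{(t+1)}-\bar\theta\|_\Fr\le\frac12\|\theta^{(t)}-\bar\theta\|_\Fr$ for all $t\ge0$.
\end{lemma}

The columns of $(\bA^0,\bB^0)$ are within $O(\eta)$ of those of $\bar\theta$, so $\|\theta^{(t)}-\bar\theta\|_\Fr\lesssim2^{-t}\eta\sqrt m$. The map \eqref{eq:out} sends $\bar\theta$ to $(\bA^*,\bB^*)$. On the convex set $\Omega$ all columns have norm in $[1/2,2]$. Hence this map is $O(1)$-Lipschitz on $\Omega$ once its second part is divided by $\sqrt{\alpha J}$. Since $\eta$ is small, the error bound of the theorem follows.

Each entry of $\hat\bB^{(t)}$ has error at most $2^{-t}\sqrt{mJ}$, which is less than $b_{\min}/2$ for $t\ge t_0$. Finally, $\bA^*\odot\bB^*/\sqrt{\alpha J}$ has singular values $1+O(\eps)$ by family (ii), and it differs from $\hat\bA^{(t)}\odot\hat\bB^{(t)}/\sqrt{\alpha J}$ by $O(2^{-t}\sqrt m)$ in norm. The rows of $\bC^*$ have norm at most $\sqrt m$. For $t\ge t_0$ the least-squares coefficients therefore have error $O(2^{-t}m)<1/2$, and rounding returns $\bC^*$. \qed

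\begin{proof}[Proof of the corollaries]
For Corollary~\ref{cor:cubic}, the first and last terms of \eqref{eq:mstar} equal $n^{3/2}$ and $n^{5/2}/d^2$.

For Corollary~\ref{cor:online}, $O(L)$ iterations on the first tensor give unit vectors with $\|\hat a_i-a_i\|\le\eps/m$, up to order and signs. For a new tensor, reshape $\bT^\top\hat a_i$ into a $J\times K_1$ matrix. Since $\|\bT\|\le2m$, this matrix is within $2\eps$ of $\lambda_ib_ic_i^\top+R_i$. By Lemma~\ref{lem:good}(c) and Fact~\ref{f:pert}, its top left singular vector is within $O(\eps)\le\eta$ of $\pm b_i$. These estimates are independent of the new $\bC^{[2]}$, so the analysis of Stages II and III applies unchanged.
\end{proof}

\section{Proof of Intermediate Results}\label{app:lemmas}
We begin with a general estimate, proved by the decoupling method used for random subdictionaries \cite{Tropp}. For any array $(Y_{il})$ and a uniformly random subset $S\subseteq[m]$,
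\begin{equation}\label{eq:dec}
\textstyle\sum_{i\ne l}Y_{il}=4\,\E_S\sum_{i\in S,\,l\notin S}Y_{il}.
\end{equation}

\begin{lemma}\label{lem:off}
Let $U_1,\dots,U_m$ be independent random matrices of equal shape, with at most $N^5$ rows and columns. Suppose that $\|U_i\|\le R$, $\|\sum_i\E U_iU_i^\top\|\le\delta$, and $\mom{U_i^\top U_l}{2q}\le\kappa$ for $i\ne l$. Then
\[
\mom{\Off(U)}{2q}\lesssim\delta+R\sqrt{L\delta}+L\kappa .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:dec}, it is enough to bound $\mom{W^\top V}{2q}$ for a fixed $S$, where $W=[U_i]_{i\in S}$ and $V=[U_l]_{l\notin S}$. We apply Fact~\ref{f:psd} three times. For $\sum_{i\in S}V^\top U_iU_i^\top V$, conditionally on $V$, it gives
\[
\mom{W^\top V}{2q}^2\lesssim\delta\,\mom V{2q}^2+L\max_{i\in S}\mom{U_i^\top V}{2q}^2 .
\]
For $\sum_{l\notin S}U_lU_l^\top$ it gives $\mom V{2q}^2\lesssim\delta+LR^2$. For $\sum_{l\notin S}U_i^\top U_lU_l^\top U_i$, conditionally on $U_i$, it gives $\mom{U_i^\top V}{2q}^2\lesssim R^2\delta+L\kappa^2$. The total is $O(\delta^2+LR^2\delta+L^2\kappa^2)$.
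\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:good}]
(a) For $i\ne l$, the products $\bB^*_{ji}\bB^*_{jl}$ are independent over $j$ and centered, and their $k$-th absolute moments are at most $\alpha^2k!\,O(1)^k$. Since $|\ip{b_i}{b_l}|\le2|\ip{\bB_i^*}{\bB^*_l}|/(\alpha J)$, Fact~\ref{f:bern} and \ref{A3} give
\[
\mom{\ip{b_i}{b_l}}{2q}\lesssim\sqrt{L/J}+L/(\alpha J)\lesssim\eps'/L .
\]
The same holds for $\ip{c_i}{c_l}$ and $\ip{\tilde c_i}{\tilde c_l}$. In each family, $U_i^\top U_l$ is one of these inner products times a matrix of norm at most $2$. Also $\|U_i\|\le2$. By \eqref{eq:cov} and \eqref{eq:small},
\[
\Big\|\sum_i\E U_iU_i^\top\Big\|\lesssim\frac m{JK}+\frac{\|\bA^*\|^2}{\min(J,K)}\lesssim\delta_0 .
\]
Lemma~\ref{lem:off} now gives $\|\Off(U)\|\lesssim\eps'$ whp.

(b) This follows from Fact~\ref{f:psd} and \eqref{eq:cov}.

(c) Multiplying the $c_l$ by independent uniform signs does not change the law of $R_i$. Fact~\ref{f:nck} for these signs, together with (b) and \eqref{eq:small}, gives $\|R_i\|\lesssim\nu\sqrt{L\,(m/\min(J,K)+L)}\lesssim\eps'$ whp.
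\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:noise}]
Fix $P,P'\in\cP$ and $Q,Q'\in\cQ$, not necessarily distinct. Put
\[
f_i=\lambda_i\sqrt{k_B}\,(b_i)_P,\quad f_i'=\lambda_i\sqrt{k_B}\,(b_i)_{P'},\quad
g_i=\sqrt{k_C}\,(c_i)_Q,\quad g_i'=\sqrt{k_C}\,(c_i)_{Q'},
\]
and
\[
X_{il}=E_{il}\,(f_i\otimes g'_l)(g_i\otimes f_l')^\top\ \ (i\ne l),\qquad X_{ii}=0,\qquad\Psi_{PP'QQ'}=\sum_{i\ne l}X_{il}.
\]

\emph{Step 1: reduction to a norm bound.} Suppose that $\|\Psi_{PP'QQ'}\|\le\eps$ for all of the at most $N^2$ quadruples. Expanding the four inner products in $z_iz_l$ over blocks gives
\[
k_Bk_C\,\mathcal I(u,v)=\sum_{P,P',Q,Q'}(u_P\otimes v_{Q'})^\top\Psi_{PP'QQ'}(v_Q\otimes u_{P'}).
\]
By \eqref{eq:sys}, multiplying a summand by $x_Px_{P'}y_Qy_{Q'}$ does not change its pseudo-expectation. Apply \eqref{eq:cs} with $p=x_{P'}y_Q\,u_P\otimes v_{Q'}$ and $p'=x_Py_{Q'}\,v_Q\otimes u_{P'}$, and sum over the quadruples. This yields
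\[
k_Bk_C\,|\pE\,\mathcal I|\le\eps\,\pE\Big[\Big(\sum_Px_P^2\Big)\Big(\sum_Qy_Q^2\Big)\|u\|^2\|v\|^2\Big]\le\eps\,k_Bk_C .
\]
It remains to bound $\Psi=\Psi_{PP'QQ'}$ for one quadruple.

\emph{Step 2: the parameters.} Let $(\tau_B,\rho_B)=(\alpha,\alpha)$ if $\cP$ consists of singletons, and $(1,1/J)$ otherwise. Define $(\tau_C,\rho_C)$ as $(\beta,\beta)$ or $(1,1/K)$ in the same way. Put $\gamma_1=\tau_C\rho_B$ and $\gamma_2=\tau_B\rho_C$. For a singleton $P=\{j\}$, we have $|f_i|\lesssim\min(|\bB^*_{ji}|,\sqrt L)$. For a singleton $Q=\{k\}$, we have $|g_i|\lesssim|\bC^*_{ki}|$. Using \eqref{eq:cov}, $\lambda_i\le2$ and the independence of $b_i$ and $c_i$, we obtain in all cases
\begin{equation}\label{eq:fg}
\|f_i\|^2\lesssim L,\quad\|g_i\|^2\lesssim1,\quad
\big\|\E[\|g_i\|^2f_if_i^\top]\big\|\lesssim\gamma_1,\quad
\big\|\E[\|f_i\|^2g_ig_i^\top]\big\|\lesssim\gamma_2,
\end{equation}
and likewise for $(f_i',g_i')$.

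For the four terms of \eqref{eq:mstar}, in order, the pair $(\gamma_1,\gamma_2)$ equals
\[
(1/J,\,1/K),\qquad(\alpha,\,\alpha/K),\qquad(\beta/J,\,\beta),\qquad(\alpha\beta,\,\alpha\beta).
\]
In each case,
\begin{equation}\label{eq:gamma}
m\sqrt{\gamma_1\gamma_2}\le\sqrt n/\Delta,\qquad m\max(\gamma_1,\gamma_2)\le n/\Delta,\qquad\max(\gamma_1,\gamma_2)\le1/\Delta .
\end{equation}
The first two bounds are immediate from \ref{A4}. For the third, the chosen term is at least $\sqrt{nJK}$. This forces $\alpha\le J^{-1/2}$, $\beta\le K^{-1/2}$ and $\alpha\beta\le(JK)^{-1/2}$ in the second, third and fourth cases, respectively, and $J,K\ge\Delta^2$.

\emph{Step 3: four flattenings.} We iterate the Khintchine inequality, as is standard for matrix chaos \cite{BLNH}. Replacing $c_i$ by $\xi_ic_i$, with independent uniform signs $\xi_i$, shows that $\Psi$ has the law of $\sum_{i\ne l}\xi_i\xi_lX_{il}$. Condition on the $X_{il}$ and use \eqref{eq:dec}. For fixed $S$, apply Fact~\ref{f:nck} to the signs in $S$. Then apply it, with the signs outside $S$, to each of the two resulting concatenations. This bounds the conditional $\mom\cdot q$ norm by $O(L)\max(F_1,F_2,F_3,F_4)$, where
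\[
F_1^2=\Big\|\sum_{i,l}X_{il}X_{il}^\top\Big\|,\qquad F_2^2=\Big\|\sum_{i,l}X_{il}^\top X_{il}\Big\|,
\]
and $F_3$ and $F_4$ are the norms of the block matrices with $X_{il}$ in position $(i,l)$ and in position $(l,i)$, respectively. Here we used that restricting to $i\in S$ and $l\notin S$ can only decrease these four norms.

\emph{Step 4: $F_1$ and $F_2$.} Since $E_{il}^2\le\nu^2$ for $i\ne l$,
\[
F_1^2\le\nu^2\Big\|\sum_i\|g_i\|^2f_if_i^\top\Big\|\,\Big\|\sum_l\|f'_l\|^2g_l'g_l'^\top\Big\|,\qquad
F_2^2\le\nu^2\Big\|\sum_i\|f_i\|^2g_ig_i^\top\Big\|\,\Big\|\sum_l\|g'_l\|^2f_l'f_l'^\top\Big\|.
\]
By Fact~\ref{f:psd}, \eqref{eq:fg} and \eqref{eq:gamma}, both are whp at most a constant times
\[
\nu^2(m\gamma_1+L^2)(m\gamma_2+L^2)\le\mu^2/\Delta^2+2L^2\mu^2/\Delta+L^4\nu^2\lesssim L^2\delta_0 .
\]

\emph{Step 5: $F_3$ and $F_4$.} We can write $X_{il}=E_{il}(f_i\otimes I)\,g_l'g_i^\top\,(I\otimes f_l')^\top$. Removing block-diagonal contractions on both sides shows that $F_3$ is at most the norm of the block matrix with zero diagonal and $(i,l)$ block
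\[
E_{il}\|f_i\|\|f_l'\|\,g_l'g_i^\top=\big(\|f_i\|\,a_i\otimes I\otimes g_i\big)^\top\big(\|f'_l\|\,a_l\otimes g_l'\otimes I\big).
\]
This is a submatrix of $\Off(U)$ for $U_i=[\,\|f_i\|\,a_i\otimes I\otimes g_i,\ \|f_i'\|\,a_i\otimes g_i'\otimes I\,]$. Similarly, the identity $X_{il}=E_{il}(I\otimes g_l')\,f_if_l'^\top\,(g_i\otimes I)^\top$ gives $F_4\le\|\Off(U)\|$ for $U_i=[\,\|g_i'\|\,a_i\otimes I\otimes f_i',\ \|g_i\|\,a_i\otimes f_i\otimes I\,]$.

By \eqref{eq:fg}, Lemma~\ref{lem:off} applies to both families with $R\lesssim\sqrt L$, $\kappa\lesssim\nu L$ and $\delta\lesssim\|\bA^*\|^2\max(\gamma_1,\gamma_2)$. The last quantity is at most $2\delta_0$ by \ref{A1} and \eqref{eq:gamma}. Hence, whp,
\[
F_3,\,F_4\lesssim\delta_0+L\sqrt{\delta_0}+L^2\nu\lesssim L\sqrt{\delta_0}.
\]
Steps 3--5 give $\|\Psi\|\lesssim L^2\sqrt{\delta_0}=\eps'$ whp, as required.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:conc}]
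Let $\sigma=\sum_i\pE z_i^2$. Family (i) gives $\sum_iw_iw_i^\top\preceq(1+\eps)I$, so $\sigma\le1+\eps$. The first two claims now follow from \eqref{eq:split}, Lemma~\ref{lem:noise} and the definition of $\cF$.

For the third, consider the vector of cubic polynomials
\[
p=\sum_iz_i\,b_i\otimes(c_i\otimes v+v\otimes c_i)=\sum_iU_i\begin{pmatrix}z_iv\\z_iv\end{pmatrix},
\]
where $U_i$ is family (iii). We have $\pE\ip p{u\otimes v\otimes v}=2\sigma$. Separating the diagonal and off-diagonal terms gives
\[
\pE\|p\|^2\le2\sum_i\pE\,z_i^2(1+\ip{c_i}v^2)+2\eps\sigma .
\]
Therefore
\[
0\le\pE\|2\,u\otimes v\otimes v-p\|^2\le4-4\sigma+2\eps\sigma-2\sum_i\pE\,z_i^2(1-\ip{c_i}v^2),
\]
and so $\sum_i\pE z_i^2(1-\ip{c_i}v^2)\lesssim\eps$. Family (iv) gives $\sum_i\pE z_i^2(1-\ip{b_i}u^2)\lesssim\eps$ in the same way. Finally,
\[
1-z_i^2=(1-\ip{b_i}u^2)+(1-\ip{c_i}v^2)-(1-\ip{b_i}u^2)(1-\ip{c_i}v^2).
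\]
The last product is a sum of squares modulo $\|u\|^2=\|v\|^2=1$. Multiplying by $z_i^2$, applying $\pE$ and summing over $i$ proves the claim.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:test}]
By Lemma~\ref{lem:conc} and averaging, some $i$ has $\pE z_i^2>0$ and $\pE z_i^4\ge(1-O(\eps))\pE z_i^2$. The matrix $M=\pE[z_i^2ww^\top]/\pE z_i^2$ is positive semidefinite with trace $1$, and $w_i^\top Mw_i\ge1-O(\eps)$. By Fact~\ref{f:pert}, $\|M-w_iw_i^\top\|\lesssim\sqrt\eps$. Evaluating the quadratic form \eqref{eq:test} at $w_i$ gives $h^\top Mh\ge0.99$. Hence $\ip h{w_i}^2\ge0.98$, and so $\|hh^\top-w_iw_i^\top\|\le0.15$.

Modulo $\|w\|^2=1$, both $z_i^2-\ip hw^2+0.15$ and $1-z_i^2$ are thus positive semidefinite quadratic forms in $w$. Their product has non-negative pseudo-expectation. Pairing \eqref{eq:test} with $I-w_iw_i^\top$ gives $\pE(\ip hw^2-0.99)(1-z_i^2)\ge0$. Adding these two inequalities yields
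\[
0.84\,\pE(1-z_i^2)\le\pE\,z_i^2(1-z_i^2)\lesssim\eps .
\]
The last step uses Lemma~\ref{lem:conc}, in whose third sum every term is non-negative. Consequently $\pE\ip{b_i}u^2\ge\pE z_i^2\ge1-O(\eps)$.

Next, $\ip{a_i}{\bT w}=\lambda_iz_i+u^\top R_iv$. Lagrange's identity and Lemma~\ref{lem:good}(c) give $\pE(u^\top R_iv)^2\le\pE\|u\|^2\|R_iv\|^2\le\eps^2$. By the triangle inequality, $\pE\ip{a_i}{\bT w}^2\ge1-O(\eps)$. The three matrices used by the test are positive semidefinite with trace at most $1+O(\eps)$. Fact~\ref{f:pert} completes the proof, with $C_1$ a large absolute constant.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:round}]
We have $|\ip{w_i}{w_l}|\le\eps$ for $i\ne l$. By Lemma~\ref{lem:test}, a returned triple therefore passes the rule $|\ip{\hat w}{\hat w_j}|\le1/2$ exactly when its component is not yet listed. It suffices to show that a round appends a triple whp if the set $S$ of unlisted components is non-empty. We label listed triples by their components.

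Take $r=|S|$. The average of the evaluations at $(b_i,c_i)$, $i\in S$, lies in $\cF$ and satisfies \eqref{eq:entropy}. The first constraint holds by family (i). The second holds because the Gram matrix of the $w_i^{\otimes3}$ is the entry-wise cube of that of the $w_i$, and entry-wise multiplication by a positive semidefinite matrix with unit diagonal does not increase the spectral norm. The third holds because $\ip{\hat w_j}{w_i}^2\le(\eta+\eps)^2\le\eta$.

Let $\pE$ be any solution for this $r$. For listed $j$, we have $\|w_jw_j^\top-\hat w_j\hat w_j^\top\|\le2\eta$, so
\[
\pE z_j^4\le\pE\,z_j^2(\ip{\hat w_j}w^2+2\eta)\le3\eta\,\pE z_j^2 .
\]
With Lemma~\ref{lem:conc}, this gives $\sum_{i\in S}\pE z_i^4\ge1-O(\eta)$. Choose $i\in S$ with $r\pE z_i^4\ge1-O(\eta)$. The matrix $M_i=\pE[z_i^2ww^\top]$ has trace at most $(1+\eps)/r$, so $\|rM_i-w_iw_i^\top\|\lesssim\sqrt\eta$ by Fact~\ref{f:pert}.

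Write $M(G)=\sum_{a,b}G_{ab}M^{ab}$, where $M^{ab}=\pE[w(a)w(b)\,ww^\top]$ is symmetric. For a unit vector $e$, Cauchy--Schwarz and \eqref{eq:entropy} give
\[
\Big(\sum_{a,b}\|M^{ab}e\|^2\Big)^{1/2}=\max_{\|Y\|=1}\pE\big[\ip ew\ip Y{w^{\otimes3}}\big]\le\frac{1+\eps}r .
\]
By Fact~\ref{f:nck}, $\E\|rM(G)\|\lesssim\sqrt L$. Decompose $G=\zeta\,w_iw_i^\top+G^\perp$, where $\zeta=w_i^\top Gw_i$ is standard normal and independent of $G^\perp$. Then $M(G)=\zeta M_i+M(G^\perp)$. By Jensen's and Markov's inequalities, $\|rM(G^\perp)\|\le C\sqrt L$ with probability at least $1/2$, for a constant $C$. Independently, $\zeta\ge1000\,C\sqrt L$ with probability $N^{-O(1)}$.

When both events occur, $\|rM(G)/\zeta-w_iw_i^\top\|\le0.002$, so a top eigenvector $h$ of $M(G)$ has $\ip h{w_i}^2\ge0.99$. Evaluation at $(b_i,c_i)$ then satisfies \eqref{eq:test}, and the test returns a triple. Its index in Lemma~\ref{lem:test} must be $i$, because $\sum_l\ip h{w_l}^2\le1+\eps$. For large $C_2$, one of the $N^{C_2}$ trials succeeds whp.
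\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:second}]
Condition on $\bB^*$, $\bC^{[1]}$ and Stage I. For a slice $k$ in the second half,
\[
\frac{\hat a_i^\top\mathbf Z_k\hat b_i}{\sqrt{\alpha J}}=\sum_lH_l\,\bC^*_{kl},\qquad
H_l=\frac{\|\bB_l^*\|}{\sqrt{\alpha J}}\,\ip{a_l\otimes b_l}{\hat a_i\otimes\hat b_i}.
\]
Family (ii), regularity and $\|\hat a_i\otimes\hat b_i-a_i\otimes b_i\|\le2\eta$ show that the vector $H$ is within $O(\eta)$ of the $i$-th standard basis vector. The variables $\bC^*_{kl}$ are independent, centered and bounded by $1$. By Hoeffding's inequality, the sum differs from $\bC^*_{ki}$ by $O(\eta\sqrt L)=O(\sqrt{\eps_0})<1/2$ whp. So all roundings are correct.

Let $\bB^\circ=[b_i]$. The matrices $\bA^*$ and $\bB^\circ$ are feasible in the definitions of $\bA^0$ and $\bB^0$. Hence $\|\bA^0\|\le\|\bA^*\|$ and $\|\bB^0\|\le\|\bB^\circ\|$. Let $\mathbf Y$ be either $\bA^0-\bA^*$ or $\bB^0-\bB^\circ$. Its columns have norm at most $2\eta$, and $\|\mathbf Y\|^2/K\lesssim L\delta_0$ by \eqref{eq:small} and Lemma~\ref{lem:good}(b). Since $\mathbf Y$ is fixed by the conditioning, Fact~\ref{f:psd} gives, whp,
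\[
\|\mathbf Y\odot\widetilde\bC\|^2=\Big\|\sum_i\mathbf Y_i\mathbf Y_i^\top\otimes\tilde c_i\tilde c_i^\top\Big\|\lesssim\frac{\|\mathbf Y\|^2}K+L\eta^2\lesssim\eps_0 .
\]
Now intersect this event with the one for family (v), on which $\|\bA^*\odot\widetilde\bC\|$ and $\|\bB^\circ\odot\widetilde\bC\|$ are at most $2$. Passing from $(\bA^*,\bB^\circ)$ to $\bar\theta$ rescales each column by $1+O(\eta)$, so it changes these two products by $O(\eta)$ in norm. For small $\eps_0$, both spectral constraints of $\Omega$ therefore hold at $\bar\theta$. The linear constraints hold by the choice of $\pi_i$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:descent}]
Let $\mathcal V=\{(\mathbf X,\mathbf Y):\ip{\bA^0_i}{\mathbf X_i}=0\ \forall i\}$, so that $\Omega\subseteq\bar\theta+\mathcal V$. Let $\cJ_\theta$ be the derivative of $\Phi$ at $\theta=(\bA,\bB)$, restricted to $\mathcal V$:
\[
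\cJ_\theta(\mathbf X,\mathbf Y)=\Phi(\mathbf X,\bB)+\Phi(\bA,\mathbf Y).
\]
At $\bar\theta$, its vectorization is $\sum_iU_i\binom{\tilde\lambda_i\pi_i\mathbf X_i}{\mathbf Y_i/\pi_i}$, where $U_i$ is family (v). The terms with $i\ne l$ in its squared norm therefore contribute $O(\eps)\|(\mathbf X,\mathbf Y)\|_\Fr^2$. The $i$-th diagonal term is
\[
\|\mathbf X_i\|^2\|\bar\bB_i\|^2+\|\bar\bA_i\|^2\|\mathbf Y_i\|^2+2\ip{\mathbf X_i}{\bar\bA_i-\bA_i^0}\ip{\bar\bB_i}{\mathbf Y_i}
=(1+O(\eta))\big(\|\mathbf X_i\|^2+\|\mathbf Y_i\|^2\big).
\]
Thus $\|\cJ_{\bar\theta}^\top\cJ_{\bar\theta}-I_{\mathcal V}\|\lesssim\eta$.

For any matrices $\mathbf X$ and $\mathbf Y$, unfolding along the first or second mode gives
\[
\|\Phi(\mathbf X,\mathbf Y)\|_\Fr\le\min\big\{\|\mathbf X\|_\Fr\|\mathbf Y\odot\widetilde\bC\|,\ \|\mathbf Y\|_\Fr\|\mathbf X\odot\widetilde\bC\|\big\}.
\]
Hence $\|\cJ_\theta-\cJ_{\bar\theta}\|\le2\sqrt2/100<0.03$ for every $\theta\in\Omega$. For small $\eta$, it follows that $\|I_{\mathcal V}-\cJ_\theta^\top\cJ_{\theta'}\|\le1/2$ for all $\theta,\theta'\in\Omega$.

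Take $\theta=\theta^{(t)}$ and $\theta'=(\theta+\bar\theta)/2\in\Omega$. Since $\Phi$ is quadratic, $\Phi(\theta)-\widetilde\bT=\cJ_{\theta'}(\theta-\bar\theta)$. So the projection of $\nabla\mathcal L(\theta)$ onto $\mathcal V$ is $\cJ_\theta^\top\cJ_{\theta'}(\theta-\bar\theta)$. Projecting onto $\Omega$ is the same as projecting first onto $\bar\theta+\mathcal V$ and then onto $\Omega$, and the second step does not increase the distance to $\bar\theta$. Therefore
\[
\|\theta^{(t+1)}-\bar\theta\|_\Fr\le\|(I_{\mathcal V}-\cJ_\theta^\top\cJ_{\theta'})(\theta-\bar\theta)\|_\Fr\le\tfrac12\|\theta-\bar\theta\|_\Fr .\qedhere
\]
\end{proof}

\section{Additional Theoretical Results}\label{app:tools}
All constants in this section are absolute. In Facts~\ref{f:psd} and~\ref{f:nck}, the matrices have at most $N^{10}$ rows and columns, and $p\ge L$.

\begin{fact}[Matrix moment inequality {\cite[Theorem A.1]{CGT}}]\label{f:psd}
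Independent random positive semidefinite matrices $Y_i$ satisfy
$\mom{\sum_iY_i}p\lesssim\|\sum_i\E Y_i\|+p\,(\E\max_i\|Y_i\|^p)^{1/p}$.
\end{fact}

\begin{fact}[Noncommutative Khintchine inequality \cite{LPP}]\label{f:nck}
For fixed matrices $X_i$ and independent uniform signs or standard Gaussians $\xi_i$,
\[
\textstyle\mom{\sum_i\xi_iX_i}p\lesssim\sqrt p\,\max\big\{\|\sum_iX_iX_i^\top\|^{1/2},\ \|\sum_iX_i^\top X_i\|^{1/2}\big\}.
\]
The two quantities in the maximum are the norms of the horizontal and vertical concatenations of the $X_i$.
\end{fact}

\begin{fact}[Bernstein's inequality in moment form {\cite[Chapter 2]{BLM}}]\label{f:bern}
If $X_1,\dots,X_J$ are independent real random variables with $\E|X_j|^k\le\gamma\,k!\,M^k$ for all integers $k\ge2$, then $\mom{\sum_j(X_j-\E X_j)}p\lesssim M(\sqrt{\gamma Jp}+p)$ for all $p\ge2$.
\end{fact}

\begin{fact}\label{f:pert}
Let $e$ be a unit vector and $0\le\vartheta\le1/4$. If $M\succeq0$, $\tr M\le1+\vartheta$ and $e^\top Me\ge1-\vartheta$, then $\|M-ee^\top\|\lesssim\sqrt\vartheta$. If $M$ is symmetric and $\|M-ee^\top\|\le\vartheta$, then every unit top eigenvector $h$ of $M$ satisfies $1-\ip he^2\le4\vartheta^2$.
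\end{fact}
\begin{proof}
Let $\Pi=I-ee^\top$. In the first case, $\|\Pi M\Pi\|\le\tr(\Pi M\Pi)\le2\vartheta$ and $\|\Pi Me\|^2\le\|\Pi M\Pi\|\,e^\top Me\lesssim\vartheta$. In the second, the top eigenvalue is at least $1-\vartheta$, so $(1-\vartheta)\|\Pi h\|\le\|\Pi(M-ee^\top)h\|\le\vartheta$.
\end{proof}

\end{document}
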